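\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\prob}[3]{\mathrm{Prob}_{#1}(#2\ |\ #3)}

\usepackage[most]{tcolorbox}
\newtcolorbox{reduction}{title={Reduction},colback=cyan!5!white}

\newtheorem{defi}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}[coro]{Lemma}
\newtheorem{theo}[coro]{Theorem}
\newenvironment{proof}{\par\noindent\textit{Proof.}\ }{\hspace{\stretch{1}}QED\par\medskip}

\begin{document}
\title{Complexity of Persuading Sceptical Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In the persuasion problem of Wojtowicz \cite{woj},
a sender chooses which true facts to state in order to make a goal look probable.
Grastien \cite{gra} proved that this is \textsc{np-hard} in general, and in \textsc{p} for threshold $1$.
Wojtowicz draws the lesson that a persuasive message is hard to find but easy to evaluate,
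and uses it to explain why people can be persuaded.
Evaluation is easy, however, only because the receiver takes the facts at face value.
A Bayesian receiver who suspects that they were selected must also ask what was left out.

We determine the cost of this suspicion.
The input is still an explicit table of worlds and facts.
The receiver believes that the sender discovers each true fact with probability $1/2$,
hides nothing when the goal is true,
and selects her facts strategically with probability $\alpha$ when it is false.
For $\alpha = 0$ this is the problem of \cite{woj,gra}.
For every fixed rational $\alpha \in (0,1]$, we prove the following.
\begin{itemize}
\item
  With one receiver, persuasion is \textsc{pspace-complete}, and so is the evaluation of a \emph{given} message.
  Even under a uniform prior, and for a message worth at least $0.99$ at face value,
  it is \textsc{pspace-hard} to tell whether the correct belief is at least $0.99$ or below $0.01$.
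  Hence messages are not easy to evaluate unless \textsc{p = pspace}.
\item
  With two receivers who have different priors, and a sender who maximises their average belief,
  both problems are \textsc{exptime-hard}, with a constant gap and whichever equilibrium is played.
  They therefore have no polynomial-time algorithm, without any complexity assumption.
\item
  For threshold $1$, persuasion stays in \textsc{p}.
\end{itemize}
As in \cite{gra}, these are worst-case results.
The sender in our reduction holds an atypical set of facts, and we claim nothing about typical ones.
For two receivers we do not prove a matching upper bound.

Uncertainty about what the sender knows goes back to Dye \cite{dye}.
The resulting games were analysed by Glazer and Rubinstein \cite{gr} and by Hart, Kremer and Perry \cite{hkp}.
When all the sender's types and messages are listed and there is one receiver,
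an equilibrium can be found in polynomial time with network flows \cite{sher,hmp}.
Lemma~\ref{lemma::closure} adapts this known structure to our setting,
where a short table induces exponentially many types.
The closest hardness result we know is that of H\k{a}z{\l}a et al.\ \cite{hjmr}:
Bayesian reasoning is \textsc{pspace-hard} in a network of many agents who exchange opinions.
It is also known that problems on graphs and distributions can become \textsc{pspace-hard}
when the input is encoded by a circuit \cite{py,liu}.
Our instances have one sender, one message and no circuit.

\section{Notation and Problem Definition}

Let $\Omega$ be a finite set of \emph{worlds} and let $E \subseteq \Omega$ be the \emph{goal}.
Let $F$ be a list of $2m$ subsets of $\Omega$, called \emph{facts},
made of $m$ pairs of the form $f,\ \Omega \setminus f$.
Different entries count as different facts even if they describe the same event,
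like two witnesses to one incident.
A set $K$ of facts is \emph{true} in the worlds of $\bigcap K$, where $\bigcap \emptyset = \Omega$.
It is a \emph{file} if it is true in some world.
A family of files is \emph{up-closed} (\emph{down-closed})
if it contains every file that includes (is included in) one of its members.
For a function $g$ on files and a family $S$, we write $g(S) = \sum_{K \in S} g(K)$.

There are $r \in \{1,2\}$ \emph{receivers}.
Receiver $j$ has a prior $\pi_j$, positive on every world,
and $\pi_j^*$ is its extension to sets of worlds.
In world $\omega$, each of the $m$ true facts enters the sender's file independently with probability $1/2$.
According to receiver $j$, the probabilities that the file is $K$ and that the goal is true, respectively false, are
\[
  g_j(K) = 2^{-m}\, \pi_j^*\Big(E \cap \bigcap K\Big),
  \qquad
  h_j(K) = 2^{-m}\, \pi_j^*\Big(\Big(\bigcap K\Big) \setminus E\Big).
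\]
The \emph{face value} of $K$ is $\prob{j}{E}{K} = g_j(K)/(g_j(K)+h_j(K))$.
This is the posterior used in \cite{woj,gra}.

The sender knows her file $K$ and whether the goal is true.
She states an \emph{observation} $R \subseteq K$.
If the goal is false then, with probability $\alpha$, she is a \emph{manipulator}
and draws $R$ from a distribution $\sigma(\cdot \mid K)$.
In all other cases she states $R = K$.
We call $\alpha$ the \emph{suspicion} and $\sigma$ the \emph{strategy}.
By Bayes' rule, the \emph{belief} of receiver $j$ after hearing $R$ is
\begin{equation}
  b_j(R) = \frac{g_j(R)}{g_j(R) + (1-\alpha)\,h_j(R) + \alpha\, z_j(R)},
  \qquad \textnormal{where } z_j(R) = \sum_K h_j(K)\,\sigma(R \mid K),
  \label{eq::belief}
\end{equation}
with $b_j(R) = 0$ if $g_j(R) = 0$.
The sender's payoff and the \emph{worth} of her file are
\[
  b(R) = \frac{1}{r}\sum_j b_j(R),
  \qquad
  u(K) = \max_{R \subseteq K} b(R).
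\]
Strategy $\sigma$ is an \emph{equilibrium} if $\sigma(R \mid K) > 0$ implies $b(R) = u(K)$.
Since $b$ is continuous in $\sigma$, an equilibrium exists by Kakutani's fixed point theorem.

\begin{defi}
  An instance of \textsc{Sceptical Persuasion} lists $\Omega$, $E$, $F$, the priors, a suspicion $\alpha$,
  a file $K_0$ and a threshold $\tau \in (0,1]$; all numbers are rational.
  The question is whether $u(K_0) \ge \tau$ holds in equilibrium.
  \textsc{Sceptical Evaluation} has the same instances and asks whether $b(K_0) \ge \tau$.
\end{defi}

With one receiver, the answers do not depend on the equilibrium (Lemma~\ref{lemma::closure}).
With two receivers, our hard instances have the same answer in every equilibrium.
If $\alpha = 0$ and $r = 1$, beliefs are face values,
and we recover \textsc{Persuasion} with $K_0$ as the set of available facts.
From now on we assume $\alpha > 0$.

Given an equilibrium and $\theta \in (0,1]$, let $A_\theta = \{K \mid u(K) \ge \theta\}$.
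This family is up-closed.

\begin{lemma}\label{lemma::basic}
  Every equilibrium satisfies the following, for every receiver $j$.
  \begin{enumerate}
  \item If $U$ is up-closed and $S = U \setminus A_\theta$, then $z_j(S) \le h_j(S)$.
  \item If $D$ is down-closed, $K \in D \cap A_\theta$ and $\sigma(R \mid K) > 0$,
    then $R \in D \cap A_\theta$ and $b(R) \ge \theta$.
  \item If $b(R) < u(R)$, then $z_j(R) = 0$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  If $\sigma(R \mid K) > 0$, then $R \subseteq K$ and $u(K) = b(R) \le u(R) \le u(K)$,
  so these three numbers are equal.
  This gives items 2 and 3.
  It also shows that a manipulator who states a member of $U \setminus A_\theta$
  holds a member of $U \setminus A_\theta$, which gives item 1.
\end{proof}

When $\alpha = 1$, stating the whole file is optimal for a sender whose goal is true.
Otherwise item 3 and (\ref{eq::belief}) would give $1 = b(K) < u(K)$.
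Our equilibria are then also equilibria of the game in which every sender is strategic.

\section{Strong Persuasion}

Following \cite{gra}, we call an instance \emph{strong} if $\tau = 1$.
Suspicion makes no difference to this case.

\begin{coro}
  In every equilibrium, $u(K) = 1$ iff $\bigcap K \subseteq E$.
  Hence \textsc{Sceptical Persuasion} is in \textsc{p} for strong instances.
\end{coro}

\begin{proof}
  If $\bigcap K \subseteq E$, then $h_j$ vanishes on $K$ and on its supersets, so $b(K) = 1$.
  Otherwise $h_j(K) > 0$.
  Any $R$ with $\sigma(R \mid K) > 0$ then has $z_j(R) > 0$, so $u(K) = b(R) < 1$.
\end{proof}

\section{One Receiver}

In this section $r = 1$, and we drop the index $j$.
An equilibrium is an object of exponential size, so polynomial space does not suffice to write it down.
We first describe $A_\theta$ without reference to $\sigma$.
Let
\[
  w_\theta(K) = (1-\theta)\,g(K) - \theta(1-\alpha)\,h(K),
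  \qquad
  c_\theta(K) = \max\{w_\theta(K),0\} - \theta\alpha\, h(K).
\]

\begin{lemma}\label{lemma::closure}
  In every equilibrium:
  \begin{enumerate}
  \item $c_\theta(U \setminus A_\theta) < 0$ if $U$ is up-closed and $U \not\subseteq A_\theta$;
  \item $c_\theta(D \cap A_\theta) \ge 0$ if $D$ is down-closed.
  \end{enumerate}
  Consequently, $A_\theta$ is the largest of the up-closed families that maximise $c_\theta$,
  and all equilibria have the same $u$ and the same $b$.
\end{lemma}

\begin{proof}
  Let $S = U \setminus A_\theta$ be non-empty.
  Each $R \in S$ has $b(R) < \theta$.
  By (\ref{eq::belief}), $\max\{w_\theta(R),0\} \le \theta\alpha\, z(R)$,
  and the inequality is strict if $z(R) > 0$.
  With Lemma~\ref{lemma::basic}(1), we get
  \[
    c_\theta(S) \le \theta\alpha\,(z(S) - h(S)) \le 0.
  \]
  If $z(S) > 0$, the first inequality is strict.
  If $z(S) = 0$, the second one is, because a file with $h(K) = 0$ has worth $1$ and is not in $S$.

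  Now let $S = D \cap A_\theta$ and $S' = \{R \in S \mid b(R) \ge \theta\}$.
  Lemma~\ref{lemma::basic}(2) gives $z(S') \ge h(S)$.
  By (\ref{eq::belief}), each $R \in S'$ has $w_\theta(R) \ge \theta\alpha\, z(R)$.
  Thus $c_\theta(S) \ge 0$.

  For an up-closed $U$, we have
  $c_\theta(U) = c_\theta(A_\theta) + c_\theta(U \setminus A_\theta) - c_\theta(A_\theta \setminus U)$.
  The complement of $U$ is down-closed.
  Hence $c_\theta(U) \le c_\theta(A_\theta)$, with strict inequality if $U \not\subseteq A_\theta$.
  This determines every $A_\theta$, and therefore $u$.
  Finally, let $b^0(R)$ be the value of (\ref{eq::belief}) for $z(R) = 0$.
  Lemma~\ref{lemma::basic}(3) gives $b(R) = \min\{u(R), b^0(R)\}$.
\end{proof}

We use the following result of Fenner, Gurjar and Thierauf \cite{fgt}:
the existence of a perfect matching in a bipartite graph with $N$ vertices
is decided by uniform circuits of quasi-polynomial size and depth $O(\log^2 N)$.
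Evaluating these circuits depth-first \cite{bor} takes space polylogarithmic in $N$.
The size of a maximum matching can be computed in the same space,
by adding vertices adjacent to the whole opposite side.

\begin{theo}\label{theo::upper}
  With one receiver, \textsc{Sceptical Persuasion} and \textsc{Sceptical Evaluation} are in \textsc{pspace}.
\end{theo}

\begin{proof}
  As $b = \min\{u,b^0\}$, it suffices to decide whether $K_0 \in A_\tau$,
  that is, whether some up-closed maximiser of $c_\tau$ contains $K_0$.
  Take an integer $Q > 0$, of polynomially many bits, such that $Qc_\tau$ is integer-valued.
  Let $c(K) = 2Qc_\tau(K)$ for $K \ne K_0$, and $c(K_0) = 2Qc_\tau(K_0)+1$.
  Then $K_0 \in A_\tau$ iff the maximum of $c$ over the up-closed families is odd.

  We compute this maximum as in \cite{pic}.
  Build a bipartite graph with $c(R)$ left copies of each file $R$ such that $c(R) > 0$,
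  and $-c(K)$ right copies of each file $K$ such that $c(K) < 0$.
  Join the copies of $R$ to those of $K$ when $R \subseteq K$.
  For a set $X$ of left vertices, let $\Gamma(X)$ be the set of their neighbours.
  If $U$ is up-closed and $X$ consists of the left copies of its members, then $|X| - |\Gamma(X)| \ge c(U)$.
  Conversely, for any $X$, the up-closed family $U$ generated by the files that have a copy in $X$
  satisfies $c(U) \ge |X| - |\Gamma(X)|$.
  By the deficiency form of Hall's theorem, the maximum of $c$ is therefore
  the number of left vertices minus the size of a maximum matching.

  The logarithm of the number of vertices is polynomial in the size of the instance,
  and any entry of the adjacency matrix can be computed in polynomial space.
  We run the polylogarithmic-space matching algorithm and recompute each entry when it is needed.
\end{proof}

\section{Complexity of Sceptical Persuasion}

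Whether an observation deserves belief depends on the manipulators who could have made it.
They can be discounted if they had something better to say.
Whether they had depends on the manipulators who could have said \emph{that}, and so on.
We show that this regress can play out an alternating computation.

\subsection{Item Games}

An \emph{item game} has a finite set of \emph{items}, a finite set $V$ of \emph{nodes},
and an initial position $\tuple{\nu_0,L_0}$.
Each node $\nu$ has
\begin{itemize}
\item an item $i(\nu)$, and a flag that says whether $\nu$ is \emph{giving};
\item a list of \emph{clauses}, each of which is a set of items;
\item a list of \emph{challenges}, each of which offers one or two nodes other than $\nu$ as \emph{replies}.
\end{itemize}
A \emph{position} is a pair $\tuple{\nu,L}$ where $L$ is a set of items and $i(\nu) \notin L$.
Two players, Prover and Doubter, proceed as follows.
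If $L$ is disjoint from some clause of $\nu$, Prover loses.
Otherwise, if $\nu$ has no challenge, Prover wins.
Otherwise Doubter picks a challenge of $\nu$, Prover picks one of its replies $\mu$,
and the new position is $\tuple{\mu, L^+ \setminus \{i(\mu)\}}$.
Here $L^+ = L \cup \{i(\nu)\}$ if $\nu$ is giving, and $L^+ = L$ if it is not.

We only consider games in which every play from the initial position is finite,
and in which $\nu_0$ has no clause and is not a reply.
Each reachable position is then \emph{winning} or \emph{losing} for Prover.
A game is \emph{layered} if its nodes have levels in $\{0,\dots,|V|\}$
and each reply is one level above the node challenged.
It is \emph{bipartite} if its nodes have colours in $\{1,2\}$
and each reply differs in colour from the node challenged.

\begin{lemma}\label{lemma::games}
  Deciding whether the initial position is winning is \textsc{pspace-hard} for layered games
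  and \textsc{exptime-hard} for bipartite games.
\end{lemma}

\begin{proof}
  Alternating polynomial time is \textsc{pspace}, and alternating polynomial space is \textsc{exptime} \cite{cks}.
  Consider an alternating machine with one binary tape of polynomial length.
  We may assume that it halts on all branches and has two transitions for each non-halting state and symbol.
  The items are the pairs $(p,a)$, meaning that cell $p$ holds symbol $a$, and one dummy item.
  The set $L_0$ describes the initial tape.
  Unless stated otherwise, a node has the dummy item, is not giving, and has no clause.
  There are four kinds of nodes.
  \begin{enumerate}
  \item Node $[q,p]$ stands for state $q$ and head position $p$.
    If $q$ is halting, it has no challenge, and it has the empty clause when $q$ rejects.
    Otherwise it has one challenge, with replies $[q,p,0]$ and $[q,p,1]$.
  \item Node $[q,p,a]$ has the clause $\{(p,a)\}$.
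    Let $\delta_1,\delta_2$ be the transitions for $q$ and $a$.
    The replies $[p,\delta_1]$ and $[p,\delta_2]$ are offered by a single challenge if $q$ is existential,
    and by two separate challenges if $q$ is universal.
  \item Node $[p,\delta]$ has item $(p,a)$, where $\delta$ reads $a$.
    Its only challenge has the only reply $[p,\delta]'$.
  \item Node $[p,\delta]'$ has item $(p,a')$, where $\delta$ writes $a'$, and is giving.
    Its only challenge has the only reply $[q',p']$, the state and head position after $\delta$.
  \end{enumerate}
  Add a node $\nu_0$ whose only challenge leads to the node of the initial state and head position.

  Whenever the play reaches a node of the first kind, $L$ describes the tape.
  Prover must name the symbol under the head or lose at once, and one step of the machine is then executed.
  So all plays are finite, and Prover wins iff the machine accepts.
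  Colouring kinds 1 and 3 against all other nodes makes the game bipartite.
  If the machine runs in polynomial time, then plays have polynomial length,
  and indexing the nodes by the number of moves made gives a layered game of polynomial size.
\end{proof}

\subsection{Reduction}

We turn a layered game into an instance with one receiver,
and a bipartite game into an instance with two receivers.
Each item is represented by a pool of facts, and each node by a pool of facts called \emph{tokens}.
A position corresponds to stating a token of its node and one fact for each of its items.
There are three types of worlds.
\begin{itemize}
\item
  The \emph{goal world} $G_\nu$ is the only world of $E$ in which the tokens of $\nu$ are true.
\item
  The \emph{challenge world} $B_\chi$ supplies enough manipulators to discredit the node challenged by $\chi$.
  Nearly all of them also hold tokens of the replies.
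  If a reply is credible they use it, and the challenged node is spared.
\item
  The \emph{blocking worlds} discredit a position that misses a clause,
  as well as the items stated without any token.
\end{itemize}
The manipulators of $B_\chi$ must outweigh the node challenged, yet be too few to discredit a reply.
With one receiver, this forces the relevant probabilities to grow along a play, so we need a layered game.
We obtain the growth from \emph{padding} facts, which lets us make the prior uniform.
With two receivers, $B_\chi$ can be heavy for one and light for the other, and the game may have cycles.

Fig.~\ref{fig::reduction} gives the construction.
It takes time polynomial in the size of the game and in $\log(1/(\alpha\varepsilon))$.

\begin{figure}[t!]
\begin{reduction}
Fix $\alpha \in (0,1]$ and $\varepsilon \in (0,1/3)$.
Let $s$ be the total number of challenges plus one,
and let $M$ be the least integer such that $2^M > 2s/(\alpha\varepsilon)$.
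\begin{itemize}
\item
  The \emph{basic facts} form disjoint sets:
  a pool $P_\ell$ of $2M$ facts for each item $\ell$,
  a pool $T_\nu$ of $4M$ tokens for each node $\nu$,
  and a list $Z$ of padding facts.
  Let $P = \bigcup_\ell P_\ell$.
  The list $F$ consists of the basic facts and their complements.
\item
  For a layered game, $r = 1$ and $|Z| = 8M|V|$.
  If $\nu$ has level $k$, then $Z_\nu$ consists of the first $8Mk$ facts of $Z$, and $\gamma_1(\nu) = 1$.
\item
  For a bipartite game, $r = 2$ and $Z = Z_\nu = \emptyset$.
  We set $\gamma_j(\nu) = 2^{8M}$ if $\nu$ has colour $j$, and $\gamma_j(\nu) = 1$ otherwise.
\item
  For a challenge $\chi$ of $\nu$, the set $\Delta_\chi$ is the union of
  $T_\mu \cup (Z_\mu \setminus Z_\nu)$ over the replies $\mu$ of $\chi$,
  together with $P_{i(\nu)}$ if $\nu$ is giving.
\item
  Each world $\omega$ is defined by the set $\Phi(\omega)$ of basic facts true in it.
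  The prior $\pi_j$ is proportional to the last column.
  \[
  \renewcommand{\arraystretch}{1.25}
  \begin{array}{lll}
    \textnormal{world } \omega & \Phi(\omega) & \textnormal{weight} \\ \hline
    G_\nu \textnormal{ for each node } \nu
      & (P \setminus P_{i(\nu)}) \cup T_\nu \cup Z_\nu & \gamma_j(\nu) \\
    B_\chi \textnormal{ for each challenge } \chi \textnormal{ of } \nu
      & P \cup T_\nu \cup Z_\nu \cup \Delta_\chi & 2^{M-|\Delta_\chi|}\,\gamma_j(\nu) \\
    C_{\nu,c} \textnormal{ for each clause } c \textnormal{ of } \nu
      & \big(\bigcup_{\ell \notin c} P_\ell\big) \cup T_\nu \cup Z & 2^M \sum_\mu \gamma_j(\mu) \\
    C_0 & P \cup Z & 2^M \sum_\mu \gamma_j(\mu)
  \end{array}
  \]
\item
  The goal is $E = \{G_\nu \mid \nu \in V\}$.
  The blocking worlds are $C_0$ and the $C_{\nu,c}$.
\item
  For a position $\tuple{\nu,L}$, let $K_{\nu,L} = \big(\bigcup_{\ell \in L} P_\ell\big) \cup T_\nu \cup Z_\nu$.
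  The sender's file is $K_0 = K_{\nu_0,L_0}$.
\end{itemize}
\end{reduction}
\caption{Reduction from item games to \textsc{Sceptical Persuasion}.}
\label{fig::reduction}
\end{figure}

\subsection{Properties of the reduction}

Throughout this subsection, $\sigma$ is an arbitrary equilibrium of the constructed instance.

\begin{lemma}\label{lemma::light}
  For each node $\nu$ there is a receiver $j$ such that
  $\pi_j(B_\chi) \le 2^{-11M}\,\pi_j(G_\nu)$ for all challenges $\chi$ that offer $\nu$ as a reply.
\end{lemma}

\begin{proof}
  In a layered game, $|\Delta_\chi| \ge 4M+8M$ and all goal worlds have weight $1$.
  In a bipartite game, let $j$ be the colour of $\nu$.
  Then $G_\nu$ has weight $2^{8M}$, and $B_\chi$ has weight $2^{M-|\Delta_\chi|} \le 2^{-3M}$.
\end{proof}

\begin{lemma}\label{lemma::winning}
  Let $\tuple{\nu,L}$ be a reachable winning position.
  Every file that contains a token of $\nu$ and a fact of $P_\ell$ for each $\ell \in L$
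  has worth at least $(1-\varepsilon)/r$.
\end{lemma}

\begin{proof}
  We use induction on the length of the longest play from $\tuple{\nu,L}$.
  Let $\theta = (1-\varepsilon)/r$.
  It suffices to treat a file $R$ made of one token of $\nu$ and one fact of each $P_\ell$ with $\ell \in L$.
  This file is true in $G_\nu$.
  Assume $R \notin A_\theta$, and let
  \[
    S = \{K \mid K \supseteq R,\ K \notin A_\theta\},
    \qquad
    S' = \{K \in S \mid K \textnormal{ is true in } G_\nu\}.
  \]
  Let $j$ be the receiver given by Lemma~\ref{lemma::light}.
  As $R \in S'$, we have $g_j(S) = 2^{-m}\pi_j(G_\nu)\,|S'| > 0$.
  Each $K \in S$ satisfies $b_j(K) \le r\,b(K) < 1-\varepsilon$,
  so (\ref{eq::belief}) gives $\varepsilon g_j(K) \le (1-\alpha)h_j(K) + \alpha z_j(K)$.
  Summing over $S$ and applying Lemma~\ref{lemma::basic}(1), we get
  \begin{equation}
    h_j(S) \ge \varepsilon\, g_j(S).
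    \label{eq::many}
  \end{equation}

  We now bound $h_j(S)$ world by world.
  File $R$ is true in no blocking world, because it contains a token of $\nu$ and $L$ meets every clause of $\nu$.
  So only the worlds $B_\chi$ contribute, where $\chi$ is a challenge of $\nu$ or offers $\nu$.
  In both cases $\Phi(G_\nu) \subseteq \Phi(B_\chi)$.
  Hence every complement of a basic fact that is true in $B_\chi$ is also true in $G_\nu$.
  The facts true in $B_\chi$ and false in $G_\nu$ are thus those of $X = \Phi(B_\chi) \setminus \Phi(G_\nu)$.

  Let $K \in S$ be true in $B_\chi$.
  Then $K \setminus X$ is true in $G_\nu$ and $R \subseteq K \setminus X \subseteq K$, so $K \setminus X \in S'$.
  If $K \cap X$ can take at most $n_\chi$ values, the contribution of $B_\chi$ to $h_j(S)$ is therefore at most
  \[
    2^{-m}\pi_j(B_\chi)\, n_\chi\, |S'| = \lambda_\chi\, g_j(S),
    \qquad \textnormal{where } \lambda_\chi = n_\chi\,\frac{\pi_j(B_\chi)}{\pi_j(G_\nu)}.
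  \]
  There are three cases.
  \begin{enumerate}
  \item
    Challenge $\chi$ offers $\nu$.
    Then $X$ consists of $P_{i(\nu)}$, the tokens of the node challenged, and those of the other reply if there is one.
    So we can take $n_\chi = 2^{10M}$, and Lemma~\ref{lemma::light} gives $\lambda_\chi \le 2^{-M}$.
  \item
    Challenge $\chi$ belongs to $\nu$, which is not giving.
    Then $|X| = |\Delta_\chi| + 2M$.
    Let $\mu$ be a winning reply.
    By induction, $K \notin A_\theta$ implies that $K$ contains no token of $\mu$.
    So we can take $n_\chi = 2^{|\Delta_\chi|+2M-4M}$, and $\lambda_\chi = 2^{-M}$.
  \item
    Challenge $\chi$ belongs to $\nu$, which is giving.
    Then $X = \Delta_\chi$.
    Let $\mu$ be a winning reply.
    By induction, $K$ contains no token of $\mu$ or no fact of $P_{i(\nu)}$.
    So we can take $n_\chi = (2^{-4M}+2^{-2M})\,2^{|\Delta_\chi|}$, and $\lambda_\chi \le 2^{1-M}$.
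  \end{enumerate}
  Altogether $h_j(S) \le s\,2^{1-M} g_j(S) < \varepsilon\, g_j(S)$, which contradicts (\ref{eq::many}).
\end{proof}

For losing positions, we need a condition under which a single world discredits a file.

\begin{lemma}\label{lemma::flood}
  Let $K^*$ be a file that is true in a world $W \notin E$, and let $S = \{K \subseteq K^* \mid u(K) \ge \varepsilon\}$.
  If $g_j(S) \le 2^{-M}\, 2^{-m}\pi_j(W)\,|S|$ for every receiver $j$, then $u(K^*) < \varepsilon$.
\end{lemma}

\begin{proof}
  Assume $u(K^*) \ge \varepsilon$, so that $S$ is not empty.
  Let $x(R) = \sum_{K \in S} \sigma(R \mid K)$; these numbers add up to $|S|$.
  By Lemma~\ref{lemma::basic}(2), each $R$ with $x(R) > 0$ belongs to $S$ and has $b(R) \ge \varepsilon$,
  so $b_j(R) \ge \varepsilon$ for some $j$.
  As $r \le 2$, there is one receiver $j$ for which
  $S_j = \{R \in S \mid b_j(R) \ge \varepsilon\}$ satisfies $x(S_j) \ge |S|/2$.

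  All files of $S$ are true in $W$, so $z_j(R) \ge 2^{-m}\pi_j(W)\,x(R)$.
  For $R \in S_j$, (\ref{eq::belief}) gives $g_j(R) \ge \varepsilon\alpha\, z_j(R)$.
  Hence $g_j(S) \ge (\varepsilon\alpha/2)\,2^{-m}\pi_j(W)\,|S|$.
  This contradicts the hypothesis, since $2^{-M} < \varepsilon\alpha/2$.
\end{proof}

\begin{coro}\label{coro::blocked}
  Every file that is true in a blocking world has worth less than $\varepsilon$.
\end{coro}

\begin{proof}
  If $W$ is a blocking world, then every file $K$ satisfies
  $g_j(K) \le 2^{-m}\pi_j^*(E) = 2^{-M}\,2^{-m}\pi_j(W)$.
  So Lemma~\ref{lemma::flood} applies.
\end{proof}

\begin{lemma}\label{lemma::losing}
  If $\tuple{\nu,L}$ is a reachable losing position, then $u(K_{\nu,L}) < \varepsilon$.
\end{lemma}

\begin{proof}
  We use the same induction.
  If $L$ is disjoint from a clause $c$ of $\nu$, then $K_{\nu,L}$ is true in $C_{\nu,c}$
  and Corollary~\ref{coro::blocked} applies.
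  Otherwise $\nu$ has a challenge $\chi$ whose replies all lead to losing positions.
  The file $K^* = K_{\nu,L} \cup \Delta_\chi$ is true in $B_\chi$.
  Let $S = \{K \subseteq K^* \mid u(K) \ge \varepsilon\}$.

  We claim that a file $K \in S$ is true in no goal world other than $G_\nu$.
  It contains a token, since otherwise it would be true in $C_0$, contrary to Corollary~\ref{coro::blocked}.
  This token belongs to $\nu$ or to a reply of $\chi$, which rules out the goal worlds of all other nodes.
  If $K$ were true in $G_\mu$ for a reply $\mu$, we would have
  \[
    K \subseteq K^* \cap \Phi(G_\mu) = K_{\mu,\,L^+ \setminus \{i(\mu)\}},
  \]
  and the induction hypothesis would give $u(K) < \varepsilon$.
  This proves the claim.

  All facts of $\Delta_\chi$ are false in $G_\nu$.
  So if $K \in S$ is true in $G_\nu$, it is disjoint from $\Delta_\chi$.
  Its unions with the subsets of $\Delta_\chi$ are then $2^{|\Delta_\chi|}$ members of $S$,
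  and different such files $K$ yield different unions.
  Hence at most $2^{-|\Delta_\chi|}|S|$ members of $S$ are true in $G_\nu$.
  For every receiver $j$, we obtain
  \[
    g_j(S) \le 2^{-m}\pi_j(G_\nu)\,2^{-|\Delta_\chi|}\,|S| = 2^{-M}\,2^{-m}\pi_j(B_\chi)\,|S|.
  \]
  Lemma~\ref{lemma::flood} gives $u(K_{\nu,L}) \le u(K^*) < \varepsilon$.
\end{proof}

\begin{theo}\label{theo::main}
  Fix rationals $\alpha \in (0,1]$ and $\varepsilon \in (0,1/3)$.
  Consider the instances with suspicion $\alpha$ in which
  $\prob{j}{E}{K_0} \ge 1-\varepsilon$ for every receiver $j$,
  and the task of distinguishing the following two cases:
  \begin{itemize}
  \item in every equilibrium, $b(K_0) \ge (1-\varepsilon)/r$;
  \item in every equilibrium, $b(R) < \varepsilon$ for all $R \subseteq K_0$.
  \end{itemize}
  This task is \textsc{pspace-hard} for one receiver with a uniform prior.
  It is \textsc{exptime-hard} for two receivers with different priors.
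\end{theo}

\begin{proof}
  We apply the reduction to the games of Lemma~\ref{lemma::games}.
  Node $\nu_0$ has no clause and is not a reply.
  So $K_0$ is true only in $G_{\nu_0}$ and in the worlds of the challenges of $\nu_0$.
  Each of the latter has probability at most $2^{-3M}\pi_j(G_{\nu_0})$.
  Hence $\prob{j}{E}{K_0} \ge 1/(1+s\,2^{-3M}) \ge 1-\varepsilon$.

  If the initial position is losing, Lemma~\ref{lemma::losing} puts us in the second case.
  If it is winning, Lemma~\ref{lemma::winning} gives $u(K_0) \ge (1-\varepsilon)/r$.
  Either $b(K_0) = u(K_0)$, or $z_j(K_0) = 0$ by Lemma~\ref{lemma::basic}(3),
  and then $b_j(K_0) \ge \prob{j}{E}{K_0} \ge 1-\varepsilon$ for every $j$.
  Both possibilities put us in the first case.

  It remains to make the prior uniform when $r = 1$.
  As $|\Delta_\chi| \le 18M$, multiplying the weights by $2^{18M}$ turns them into integers no larger than $2^{19M}|V|$.
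  This bound is polynomial because $M = O(\log s)$.
  We replace each world by as many copies as its new weight, which changes neither $g_1$ nor $h_1$.
\end{proof}

\begin{coro}
  Fix a rational suspicion $\alpha \in (0,1]$.
  With one receiver, \textsc{Sceptical Persuasion} and \textsc{Sceptical Evaluation} are \textsc{pspace-complete}.
  With two receivers, there is a constant $\delta > 0$ such that no deterministic algorithm
  solves either problem in time $O(2^{n^\delta})$ on inputs of size $n$.
\end{coro}

\begin{proof}
  Take $\tau = (1-\varepsilon)/r$ in Theorem~\ref{theo::main}.
  The first claim then follows from Theorem~\ref{theo::upper}, and the second from the time hierarchy theorem.
\end{proof}

The hardness for one receiver does not depend on our choice of equilibrium concept.
In the model of Glazer and Rubinstein \cite{gr}, the receiver commits in advance to a set of observations that she will accept.
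A sender is then accepted iff her file includes one of these observations, whether or not the goal is true.
Such a rule is \emph{optimal} if it minimises the probability of accepting a false goal or rejecting a true one.

\begin{coro}
  With one receiver and a uniform prior, it is \textsc{pspace-hard} to distinguish
  the case where every optimal rule accepts the holder of $K_0$ from the case where none does.
\end{coro}

\begin{proof}
  We use Theorem~\ref{theo::main} with $\alpha = 1$ and $\varepsilon = 1/4$, so that $c_\theta = (1-\theta)g - \theta h$.
  The files accepted by a rule form an up-closed family $U$, and every such family arises from some rule.
  The error probability is $\pi^*(E) - 2c_{1/2}(U)$, so the optimal rules correspond to the maximisers of $c_{1/2}$.
  If $u(K_0) < 1/4$, no maximiser contains $K_0$, by Lemma~\ref{lemma::closure}.
  If $u(K_0) \ge 3/4$ and $K_0 \notin U$, then $S = A_{2/3} \setminus U$ is not empty.
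  Lemma~\ref{lemma::closure}(2) gives $c_{2/3}(S) \ge 0$, hence $c_{1/2}(S) > 0$.
  So $U \cup A_{2/3}$ is strictly better than $U$.
\end{proof}

\end{document}
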